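# Finite-time Analysis of Bayesian Belief Exchange on Undirected Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study distributed detection by fully Bayesian agents who tell their neighbors their posterior beliefs in every round. An agent's cost is its expected cumulative Kullback–Leibler divergence from the centralized posterior, that is, its regret under logarithmic loss. Signals are conditionally independent, their laws may drift, and they satisfy a moment condition that covers bounded log-likelihoods and Gaussian shifts. For a fixed number of states and a fixed moment constant, we prove that the cost is $O(\sqrt{nd})$ on every connected undirected network with $n$ agents and diameter $d$. The bound depends neither on the horizon nor on how well the states are separated. When a sensor may be read by several agents, this order is attained, and the packing numbers of each graph determine its worst-case cost up to a factor $O(\log 2d)$. For strictly private signals, we construct networks of diameter at most three and constant spectral gap on which Bayesian agents need $\Omega((n/\log n)^{1/4})$ rounds to approximately aggregate one batch of Gaussian signals. Log-linear averaging does this in $O(\log n)$ rounds. We also extend the upper bound to i.i.d. random undirected networks.

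## I. Introduction

Sensor, robot and social networks often have to identify an unknown state from observations that are scattered among their members. The classical theory sends this information to a fusion center [1], [2]. Without a center, agents must rely on their neighbors, and the basic question is how far they fall behind an observer who sees everything.

For *non-Bayesian* updates, which average beliefs or log-beliefs, much is known [3]–[5]. Shahrampour, Rakhlin and Jadbabaie [6], [7] introduced a cumulative Kullback–Leibler (KL) cost to compare a distributed rule with its centralized version. For log-linear averaging on a fixed network, they bounded it in terms of $\log n$, the inverse spectral gap and the inverse separation of the states. They also considered random networks and proposed drifting signal laws as a further problem. Recent work describes the gap in error probability for such rules [8], [9].

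These rules are substitutes for *Bayesian* belief exchange, in which each agent conditions on everything it has heard [10], [11]. The limiting behavior of that process is understood. Beliefs reach agreement, and for conditionally independent signals exact agreement implies that the common belief is the centralized posterior [12]. Its speed is harder to analyze, because an agent on a network with cycles hears the same evidence through many channels and generally cannot separate them.

Let us review the quantitative results. Aaronson [13] bounds the time to approximate agreement, which alone does not imply accuracy. Accuracy guarantees are known for two agents [14], for public announcements [15], and for acyclic networks of learners [16]. On a general undirected graph, the closest result is that of Mossel, Olsman and Tamuz [17]: if each agent receives a single Gaussian signal, beliefs converge exactly within $2nd$ rounds. Slow Bayesian aggregation has been proved for agents who act once in a directed network [18] and for agents who observe only finitely many actions [19]. We know of no sharp dependence on the network for long-lived agents who exchange exact beliefs in both directions.

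In this paper we determine this dependence in the worst case over signal models in which sensors may be shared. Under a moment condition, and for a fixed number of states, the expected KL cost is $O(\sqrt{nd})$ for all horizons, even if the signal laws drift. A finer form of the bound is tight for *every* connected graph up to a logarithm of its diameter. In particular, the worst-case cost of the complete graph is $\Theta(\sqrt n)$. The upper bound also holds for strictly private signals. For these we prove a smaller, but still polynomial, lower bound on well-connected networks. It shows that rational agents can be exponentially slower than agents who simply average.

The upper bound combines the orthogonality argument of [12] with the unpredictability of Bayesian disagreement [13], [20] and a chaining construction in the style of [21]. The new step is to sum over time before applying the Cauchy–Schwarz inequality. The lower bounds adapt the polynomial method [22]–[24]: we show that aggregation forces the agents to build a low-degree polynomial approximating the OR function. The order $\sqrt{nd}$, and the graph on which we attain it, also occur in quantum spatial search [25].

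Section II describes the model. Section III states the results for fixed and switching networks, and Section IV concludes. The proofs are in the Appendix.

## II. The Problem Description and Algorithm

### A. Notation

| Symbol | Meaning |
|---|---|
| $[n]$ | The set $\{1,\dots,n\}$ |
| $t\wedge u$ | The minimum of $t$ and $u$ |
| $\mathbf 1$, $\mathbf e_j$ | The all-ones vector and the $j$-th basis vector |
| $H$ | Shannon entropy (binary entropy for a scalar argument) |
| $D_{KL}$ | KL divergence |
| $\sigma_2(W)$ | The second largest singular value of $W$ |

Logarithms are natural unless a base is shown.

### B. Observation Model

The state $\theta$ is uniformly distributed on $\{\theta_1,\dots,\theta_m\}$. There are $n\ge2$ agents and finitely many *sensors*. In round $t\ge1$, sensor $\nu$ emits a signal with likelihood $\ell_{\nu,t}(\cdot|\theta)$. Given $\theta$, signals are independent across sensors and rounds.

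Each sensor is read by a fixed nonempty set of agents, and an agent may read no sensor. Signals are *private* if every sensor has exactly one reader, as in [7]. Otherwise we speak of *shared* sensors. The likelihoods may depend on $t$. In the *one-shot* case, only the first round carries information.

For a given signal and a given pair of states $\theta_k\neq\theta_l$, define the log-likelihood ratio and the Bhattacharyya distance by
$$z=\log\frac{\ell_{\nu,t}(\cdot|\theta_k)}{\ell_{\nu,t}(\cdot|\theta_l)},\qquad h=-\log\int\sqrt{\ell_{\nu,t}(\cdot|\theta_k)\,\ell_{\nu,t}(\cdot|\theta_l)}.$$

**A1.** The laws of each signal under the different states are mutually absolutely continuous. There is a constant $\beta\ge1$ such that, for every signal and every pair of states, $|\mathbb Ez|\le\beta h$ and $\operatorname{Var}(z)\le\beta h$ under each state of the pair.

Gaussian shifts of any size satisfy A1 with $\beta=8$. The condition $|\log\ell_{\nu,t}|\le B$ used in [7] implies A1 with $\beta=16+8B^2$ (Appendix C). We do not assume that the state is identifiable.

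### C. Network Model

The matrices $W(1),W(2),\dots$ are i.i.d. and independent of the state and the signals. Each is symmetric and doubly stochastic with positive diagonal. Its positive off-diagonal entries define the set $E_t$ of active edges and the neighborhoods $\mathcal N_{i,t}$. Let $W=\mathbb E[W(t)]$, and let $G$ be the graph of $W$.

**A2.** The graph $G$ is connected.

We write $d$ for the diameter of $G$ and $\gamma=1-\sigma_2(W)$ for the spectral gap. For an edge $e$ of $G$, let $p_e=\mathbb P(e\in E_t)$, and put $p=\min_e p_e$. The network is *fixed* if $W(t)=W$, in which case $p=1$.

The *packing number* $N(r)$ is the largest size of a set of agents whose pairwise distances in $G$ are at least $r$. Define
$$\rho(G)=\max_{r\in[d]}r\sqrt{N(r)},\qquad \tau(G)=\sum_{r\in\{1,2,4,\dots\},\ r\le d}r\sqrt{N(r)}.$$
As shown in Appendix C,
$$\tau(G)\le(1+\log_2d)\,\rho(G),\qquad \tau(G)\le5\sqrt{nd}.\tag{1}$$

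### D. Centralized vs. Decentralized Detection

The centralized belief $\mu_t$ is the posterior of $\theta$ given all signals up to round $t$.

In round $t$, agent $i$ observes its sensors, its neighborhood $\mathcal N_{i,t}$, and the belief $\mu_{j,t-1}$ of each $j\in\mathcal N_{i,t}$. Let $\mathcal F_{i,t}$ be generated by all its observations so far. Starting from the uniform prior, it forms
$$\mu_{i,t}(k)=\mathbb P(\theta=\theta_k\mid\mathcal F_{i,t}).\tag{2}$$
The model is common knowledge, but an agent is not told which edges are active elsewhere.

The *regret* in round $t$ and the *decentralization cost* are
$$R_{i,t}=\mathbb E\,D_{KL}(\mu_t\|\mu_{i,t})=\mathbb EH(\mu_{i,t})-\mathbb EH(\mu_t),\qquad \mathbf{Cost}_{i,T}=\sum_{t=1}^TR_{i,t}.$$
Expectations are over the state, the signals and the network.

This is the cost of [7], taken in expectation and with the two arguments interchanged. In this order it equals the excess logarithmic loss. The other order admits no bound that is uniform over A1. If one agent reads an increasingly precise Gaussian sensor, the first-round divergence of an agent without sensors tends to infinity.

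For comparison, the log-linear rule of [7] for private signals is
$$\phi_{i,t}=\sum_j[W(t)]_{ij}\phi_{j,t-1}+\psi_{i,t},\qquad \tilde\mu_{i,t}(k)\propto\exp\{n\,\phi_{i,t}(k)\}.\tag{3}$$
Here $\phi_{i,0}=0$, and $\psi_{i,t}$ is the log-likelihood vector of the new signals of agent $i$. We have set the learning rate to $n$, so that the centralized version of (3) is $\mu_t$.

## III. Finite-time Analysis

We first give upper and lower bounds for fixed networks and then let the network switch. Agents follow (2) unless stated otherwise.

### A. Fixed Network Topology

**Theorem 1.** *Let the network be fixed, and assume A1 and A2. Sensors may be private or shared. For every agent $i$ and every horizon $T$,*
$$\mathbf{Cost}_{i,T}\le360\,\beta(m-1)\,\tau(G)\le1800\,\beta(m-1)\sqrt{nd}.$$

The signals enter only through $\beta$. Weak signals can make learning arbitrarily slow, and drifting signals can deliver information at arbitrary times, but the total loss to the centralized observer obeys the same bound.

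In the one-shot case $R_{i,t}$ is nonincreasing in $t$. Hence $O(\beta m\sqrt{nd}/\varepsilon)$ rounds suffice for $R_{i,t}\le\varepsilon$, which is at most linear in $n$. The bound $2nd$ of [17] concerns exact convergence and requires Gaussian signals.

The next theorem shows that packing numbers are the right network parameters.

**Theorem 2.** *For every fixed connected graph $G$, there are a two-state model with shared Gaussian sensors, i.i.d. over time, and an agent $i$ such that*
$$\mathbf{Cost}_{i,\infty}\ge\rho(G)/600.$$

Fix $m=2$ and $\beta\ge8$. By (1), the two theorems determine the worst-case cost of each graph up to a factor $O(\log2d)$. It is $\Theta(\sqrt n)$ for complete graphs and stars, and $\Theta(n)$ for paths and cycles.

Among graphs with $n$ agents and diameter at most $d<n$, the worst-case cost is $\Theta(\sqrt{nd})$. For $d\ge2$, attach as many paths of length $\lfloor d/2\rfloor$ as possible to one center, and put any remaining agents on one shorter path. The tips of the full paths show that $\rho(G)\ge\frac23\sqrt{nd}$.

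Forwarding all raw signals would cost at most $d\log m$, since the entropies telescope. The extra factor $\sqrt{n/d}$ is therefore caused by exchanging beliefs. A sensor with many readers is counted in many reports, and a sensor with one reader is counted in one. In the Gaussian case, each further exchange corrects these multiplicities by only one more degree of a polynomial.

One might expect the obstruction to disappear for private signals. It does not, because the network itself can distribute a private signal to many listeners.

**Theorem 3.** *There is a constant $c>0$ with the following property. For infinitely many $n$, there is a fixed network with $n$ agents, diameter at most $3$ and spectral gap $\gamma\ge1/8$, on which both statements below hold. Both models have two states and private Gaussian signals, and some agents have no sensor.*

*(a) For a model that is i.i.d. over time, every agent has*
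$$\mathbf{Cost}_{i,\infty}\ge c\,(n/\log n)^{1/4}.$$

*(b) For a one-shot model, every agent has $R_{i,t}\ge c$ for $1\le t\le c\,(n/\log n)^{1/4}$. In the same model, the log-linear rule (3) satisfies*
$$\mathbb E\,D_{KL}(\mu_t\|\tilde\mu_{i,t})\le n^2(7/8)^{2t-2}\qquad\text{for all } i \text{ and } t\ge1.$$

Thus the cost of Bayesian agents cannot be bounded by a polynomial in $\log n$, $d$ and $1/\gamma$. Part (b) is consistent with the optimality of Bayes' rule. Each agent makes the best use of the messages it receives, but its posterior need not be the most useful message to send.

### B. Switching Network Topology

On a random network the cost is controlled by the expected network and by the frequency of its least active edge.

**Theorem 4.** *Assume A1 and A2. For every agent $i$ and every horizon $T$,*
$$\mathbf{Cost}_{i,T}\le360\,\beta(m-1)\,\Gamma,\qquad \Gamma=\min\left\{\frac{\tau(G)}p,\ \sqrt{\frac n{p\gamma}}\right\}.$$
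*Conversely, let $G$ be any connected graph. Suppose that in each round all its edges are active with probability $p$, and none is active otherwise. Then some two-state model with shared Gaussian sensors, i.i.d. over time, has $\mathbf{Cost}_{i,\infty}\ge\rho(G)/(600p)$ for some agent $i$.*

The first term in $\Gamma$ is therefore tight in the worst case, up to the same logarithm as before. The second is useful when each edge is rare but each agent communicates often. For uniformly random perfect matchings with equal-weight averaging, it gives $O(n)$, whereas the first gives $O(n^{3/2})$.

## IV. Conclusion

We bounded the KL cost of Bayesian belief exchange on fixed and i.i.d. random undirected networks, uniformly over the horizon and over drifting signals satisfying A1. With shared sensors, the worst-case order on fixed networks is $\sqrt{nd}$, and packing numbers describe each graph up to a logarithm. With private signals, Bayesian agents can need polynomially many rounds on networks where averaging needs logarithmically many.

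Several questions remain open. For private signals and bounded diameter, our bounds leave the exponent of $n$ between $1/4$ and $1/2$. We do not know whether the linear dependence on $m$, or the logarithmic gap for individual graphs, can be removed. Our upper bounds hold in expectation, and their proof requires that communication along an edge goes both ways.

## Appendix: Omitted Proofs

Theorems 1 and 2 follow from (1) and the case $p=1$ of Theorem 4. We prove Theorems 4 and 3.

### A. The upper bound

Fix two states, condition on $\theta$ being one of them, and relabel them $0$ and $1$. All expectations are taken under this conditioning until the last step of the proof.

Let $x_{j,t}=\mathbb P(\theta=1\mid\mathcal F_{j,t})$. This is a function of $\mu_{j,t}$, so an agent who hears $\mu_{j,t}$ learns it. Let $L_t$ be the sum of the log-likelihood ratios of state $1$ against state $0$ over all signals up to round $t$. Let $K_t$ be the sum of their Bhattacharyya distances. Put
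$$v_{j,t}=\mathbb E(\theta-x_{j,t})^2,\qquad v_t=\max_jv_{j,t}.$$
These numbers lie in $(0,1/4]$ and are nonincreasing in $t$.

Orient the edges of $G$ arbitrarily. For $e=(j,j')$, write $W_e=[W]_{jj'}$ and $\nabla_ey=y_j-y_{j'}$ for $y\in\mathbb R^n$. Define
$$\delta_{e,t}=x_{j,t}-x_{j',t},\qquad \Delta_{e,t}=\frac{1\{e\in E_{t+1}\}}{p_e}\,\delta_{e,t}.$$

**Lemma 5.** *For each edge $e$, the variables $\Delta_{e,1},\Delta_{e,2},\dots$ are centered and orthogonal. For $t_1\ge1$, the sums $\mathcal D_e=\sum_{t\ge t_1}\mathbb E\Delta_{e,t}^2$ satisfy*
$$\mathcal D_e\le\frac{4v_{t_1}}{p^2},\qquad \sum_eW_e\mathcal D_e\le\frac{2nv_{t_1}}p.\tag{4}$$

*Proof.* Let $e=(j,j')$, and let $F$ be bounded and measurable with respect to both $\mathcal F_{j,t}$ and $\mathcal F_{j',t}$. Since $E_{t+1}$ is independent of the past,
$$\mathbb E[F\Delta_{e,t}]=\mathbb E[Fx_{j,t}]-\mathbb E[Fx_{j',t}]=\mathbb E[F\theta]-\mathbb E[F\theta]=0.$$
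We may take $F=1$. We may also take $F=\Delta_{e,u}$ with $u<t$, because both endpoints know this variable after round $u+1$. This proves the first claim.

Next let $y_e=\mathbb E[\theta\mid x_{j,t},x_{j',t}]$, so that
$$\mathbb E(\theta-y_e)^2=v_{j,t}-\mathbb E(y_e-x_{j,t})^2.$$
In round $t+1$, agent $j$ could select at most one of its active edges, choosing $e$ with a probability $\pi_e$ that depends only on $\mathcal N_{j,t+1}$. It could then estimate $\theta$ by $y_e$, or by $x_{j,t}$ if no edge is selected. This estimator cannot have smaller mean squared error than $x_{j,t+1}$. Hence
$$\sum_{e\ni j}\mathbb E[\pi_e]\;\mathbb E(y_e-x_{j,t})^2\le v_{j,t}-v_{j,t+1}.\tag{5}$$
We also have
$$p_e\,\mathbb E\Delta_{e,t}^2=\mathbb E\delta_{e,t}^2\le2\,\mathbb E(y_e-x_{j,t})^2+2\,\mathbb E(y_e-x_{j',t})^2.$$

For the first bound in (4), let both endpoints select $e$ whenever it is active, and sum (5) over $t\ge t_1$. For the second, use $\pi_e=\mathbb E\big[[W(t+1)]_{jj'}\mid\mathcal N_{j,t+1}\big]$, which has mean $W_e$, and sum (5) over all agents and all $t\ge t_1$. ∎

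**Lemma 6.** *For every agent $i$, every $u\ge1$ and all $1\le t_1\le t_2$,*
$$\sum_{t=t_1}^{t_2}\mathbb E\big[(\theta-x_{i,t})L_{t\wedge u}\big]\le4\Gamma\sqrt{v_{t_1}}\left(\sqrt{\beta K_u}+\beta K_u\right).$$

*Proof.* If $K_u=0$, then $L_{t\wedge u}=0$, so assume $K_u>0$. Assign each sensor to one of its readers. Let $Z_{j,t}$ be the part of $L_{t\wedge u}$ coming from the sensors assigned to $j$, and let $w_jK_u$ be their part of $K_u$. Then $\sum_jw_j=1$.

Agent $j$ knows $Z_{j,t}$, so $\mathbb E[(\theta-x_{j,t})Z_{j,t}]=0$. Therefore
$$\mathbb E[(\theta-x_{i,t})L_{t\wedge u}]=\sum_j\mathbb E[(x_{j,t}-x_{i,t})Z_{j,t}].\tag{6}$$

For each $j$, take a unit flow $f^j$ from $j$ to $i$. This means that $y_j-y_i=\sum_ef_e^j\nabla_ey$ for all $y\in\mathbb R^n$. The flows will be chosen below. Put
$$Y_{e,t}=\sum_jf_e^jZ_{j,t},\qquad \|f_e\|=\Big(\sum_jw_j(f_e^j)^2\Big)^{1/2}.$$
By the independence of $E_{t+1}$, the right side of (6) equals $\sum_e\mathbb E[\Delta_{e,t}Y_{e,t}]$.

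Decompose
$$Y_{e,t}=\alpha'_{e,t}+\alpha_{e,t}(2\theta-1)+\xi_{e,t},$$
where $\alpha'_{e,t}$ and $\alpha_{e,t}$ are constants and $\mathbb E[\xi_{e,t}\mid\theta]=0$. Assumption A1 and conditional independence give
$$|\alpha_{e,t}|\le\beta K_u\sum_jw_j|f_e^j|\le\beta K_u\|f_e\|,\qquad \mathbb E\xi_{e,t}^2\le\beta K_u\|f_e\|^2.$$

Given $\theta$, the increment $\xi_{e,t_2}-\xi_{e,t}$ is centered and involves only signals after round $t$. It is thus orthogonal to $\Delta_{e,t}$. Using Lemma 5 and the Cauchy–Schwarz inequality, we get
$$\begin{aligned}\sum_{t=t_1}^{t_2}\mathbb E[\Delta_{e,t}Y_{e,t}]&=\mathbb E\Big[(2\theta-1)\sum_t\alpha_{e,t}\Delta_{e,t}\Big]+\mathbb E\Big[\xi_{e,t_2}\sum_t\Delta_{e,t}\Big]\\&\le\left(\beta K_u+\sqrt{\beta K_u}\right)\|f_e\|\sqrt{\mathcal D_e}.\end{aligned}$$
It remains to choose flows with $\sum_e\|f_e\|\sqrt{\mathcal D_e}\le4\Gamma\sqrt{v_{t_1}}$. We give one choice for each term in $\Gamma$.

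*Chaining.* For each power of two $r\le d$, let $A_r$ be a maximal set of agents with pairwise distances at least $r$. In particular $A_1=[n]$. For the first power of two $r>d$, let $A_r=\{i\}$. Join each point of $A_r$, $r\le d$, to a point of $A_{2r}$ by a fixed path of length less than $2r$. Following these paths leads from any $j$ to $i$ and defines $f^j$.

For $a\in A_r$, let $w(r,a)$ be the total weight of the agents whose route is at $a$ at stage $r$. These weights sum to one for each $r$. By the triangle inequality for $\|\cdot\|$ and Cauchy–Schwarz,
$$\sum_e\|f_e\|\le\sum_r\sum_{a\in A_r}2r\sqrt{w(r,a)}\le2\sum_rr\sqrt{N(r)}=2\tau(G).$$
The first bound in (4) now gives $\sum_e\|f_e\|\sqrt{\mathcal D_e}\le4\tau(G)\sqrt{v_{t_1}}/p$.

*Electrical flows.* Let $f_e^j=W_e\nabla_e\big((I-W)^+(\mathbf e_j-\mathbf e_i)\big)$, where $+$ denotes the pseudoinverse. The identity $\sum_eW_e\nabla_ey\,\nabla_ey'=y^\top(I-W)y'$ shows that this is a unit flow and that
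$$\sum_e\frac{(f_e^j)^2}{W_e}=(\mathbf e_j-\mathbf e_i)^\top(I-W)^+(\mathbf e_j-\mathbf e_i)\le\frac2\gamma.$$
Hence $\sum_e\|f_e\|^2/W_e\le2/\gamma$. Cauchy–Schwarz and the second bound in (4) give $\sum_e\|f_e\|\sqrt{\mathcal D_e}\le2\sqrt{nv_{t_1}/(p\gamma)}$. ∎

***Proof of the upper bound in Theorem 4.***

*Step 1: two lower bounds on the terms in Lemma 6.* Let $x_t$ be the centralized probability of state $1$, whose log-odds are $L_t$. Let $L_{i,t}$ be the log-odds of $x_{i,t}$, which are integrable by A1 and data processing. The sum of the two KL divergences between these beliefs is $(x_t-x_{i,t})(L_t-L_{i,t})$. Since $\mathbb E[x_t\mid\mathcal F_{i,t}]=x_{i,t}$, the term involving $L_{i,t}$ has mean zero. So the two-state regret satisfies
$$R_{i,t}\le\mathbb E[(x_t-x_{i,t})L_t]=\mathbb E[(\theta-x_{i,t})L_t].\tag{7}$$

Next let $X=(2\theta-1)L_u$, so that $\mathbb Ee^{-X/2}=e^{-K_u}$. Since $y\le e^{y/2}$ for all real $y$, we have $X\ge K_u-e^{(K_u-X)/2}$. Moreover $(\theta-x_{j,t})L_u=|\theta-x_{j,t}|X$ and $\mathbb E|\theta-x_{j,t}|=2v_{j,t}$. It follows that
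$$\mathbb E[(\theta-x_{j,t})L_u]\ge2K_uv_{j,t}-e^{-K_u/2}.\tag{8}$$

*Step 2: grouping rounds by the remaining uncertainty.* For $k\ge1$, let
$$I_k=\{t\in[T]:4^{-k-1}<v_t\le4^{-k}\}.$$
These intervals partition $[T]$. Call $t\in I_k$ *early* if $K_t\le3(k+1)$, and *late* otherwise. Each kind forms an interval, possibly empty.

Apply Lemma 6 to the early rounds, with $u$ equal to the last of them. By (7), their total regret is at most
$$4\Gamma2^{-k}\cdot6\beta(k+1)=24\beta\Gamma(k+1)2^{-k}.$$

For the late rounds, let $u$ be the first of them, and let $j$ attain the maximum $v_t$ in the last of them. By monotonicity, $v_{j,t}>4^{-k-1}$ in every late round. Also $K_u\ge1$ and $e^{-K_u/2}\le4^{-k-1}$. So the right side of (8) is at least $K_u4^{-k-1}$ in every late round. Lemma 6, applied to agent $j$, bounds the number of late rounds by
$$\frac{4\Gamma2^{-k}\cdot2\beta K_u}{K_u4^{-k-1}}=32\beta\Gamma2^k.$$
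In each of them, Jensen's inequality and $\min(x,1-x)\le2x(1-x)$ give
$$R_{i,t}\le\mathbb EH(x_{i,t})\le H(2\cdot4^{-k})\le3(k+1)4^{-k},$$
where the last step uses $H(y)\le y\log(e/y)$.

Adding the two contributions, the two-state cost is at most
$$120\,\beta\Gamma\sum_{k\ge1}(k+1)2^{-k}=360\,\beta\Gamma.$$

*Step 3: more than two states.* We now drop the conditioning. On the interior of the simplex, define
$$\Phi(\mu)=\sum_{k<l}\big(\mu(k)+\mu(l)\big)\,H\!\left(\frac{\mu(k)}{\mu(k)+\mu(l)}\right).$$
Along a direction $(\mu(k)y_k)_k$ whose entries sum to zero, the second derivatives are
$$\Phi''=-\sum_{k<l}\frac{\mu(k)\mu(l)}{\mu(k)+\mu(l)}(y_k-y_l)^2,\qquad H''=-\sum_{k<l}\mu(k)\mu(l)(y_k-y_l)^2.$$
Hence $\Phi-H$ is concave. Since $\mu_{i,t}=\mathbb E[\mu_t\mid\mathcal F_{i,t}]$, Jensen's inequality yields
$$R_{i,t}\le\mathbb E\Phi(\mu_{i,t})-\mathbb E\Phi(\mu_t)=\frac2m\sum_{k<l}R^{kl}_{i,t}.$$
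Here $R^{kl}_{i,t}$ is the two-state regret conditional on $\theta\in\{\theta_k,\theta_l\}$. Sum over $t$, apply Step 2 to each pair, and use $\frac2m\binom m2=m-1$. ∎

### B. The lower bounds

**Gaussian models.** Let $\theta\in\{0,1\}$ and $\lambda>0$, and give the sensors positive weights $w_\nu$ that sum to one. Sensor $\nu$ emits
$$z_{\nu,u}\sim\mathcal N\big((\theta-\tfrac12)\lambda w_\nu,\ \lambda w_\nu\big),$$
either in every round $u$ (the i.i.d. model) or only in round $1$ (the one-shot model). Each signal is its own log-likelihood ratio.

Identify a linear form $a\cdot z$ with its coefficients $a(\nu,u)$, and use the inner product
$$\langle a,b\rangle=\sum_{\nu,u}\lambda w_\nu\,a(\nu,u)\,b(\nu,u).$$
In round $t$, the vector $\mathbf 1$ has ones at the coordinates with $u\le t$.

Suppose that an agent knows exactly the forms in a subspace $V$, and let $a$ be the orthogonal projection of $\mathbf 1$ onto $V$. The forms in $V$ orthogonal to $a$ are centered under both states and independent of $a\cdot z$. Also $a\cdot z\sim\mathcal N((\theta-\frac12)\|a\|^2,\|a\|^2)$. So the agent's log-odds are $a\cdot z$.

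By induction, on a deterministic sequence of graphs all log-odds are linear forms $a_{i,t}\cdot z$. The expected entropy of agent $i$ is $g(\|a_{i,t}\|^2)$, where $g$ is a universal continuous function that decreases strictly from $g(0)=\log2$ to $0$. We call $\|a_{i,t}\|^2=\|\mathbf 1\|^2-\|\mathbf 1-a_{i,t}\|^2$ the *precision*. We use two further facts.

**(F1)** Suppose that $V$ is the sum of a subspace $V'$ and the span of some coordinates. Then $a=1$ on those coordinates. On the others, $a$ is the best approximation of $\mathbf 1$ by a restriction of an element of $V'$.

**(F2)** In the i.i.d. model, let $T_0$ and $T_1\le T_0+1$ be nonnegative integers. If an agent's precision is at most $\lambda(t-T_1)$ for all $t>T_0$, then its total cost is at least
$$\sum_{t>T_0}\big[g(\lambda(t-T_1))-g(\lambda t)\big]\ge T_1\,g(\lambda T_0).$$
This tends to $T_1\log2$ as $\lambda\to0$.

The sensor weights come from the following weighted form of the approximate degree bound for OR [23]. For an integer $N\ge2$, call $\mathcal Q\subseteq[N-1]$ *dense* if, for every real $y\in[0,N/2]$, there is $q\le N/2$ with $|\sqrt q-\sqrt y|\le1$ and $q,N-q\in\mathcal Q$. The set $[N-1]$ is dense.

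**Lemma 7.** *If $\mathcal Q$ is dense, there is a probability vector $(\omega_q)_{q\in\mathcal Q}$ such that*
$$\sum_q\omega_qP(q)^2\ge\tfrac14$$
*for every real polynomial $P$ with $P(0)=1$ and $\deg P\le\sqrt N/6$.*

*Proof.* Let $P$ be any polynomial of degree at most $\sqrt N/6$. Then $F(\varphi)=P(N\sin^2\varphi)$ is a trigonometric polynomial of degree at most $\sqrt N/3$.

The arcsine is $\sqrt2$-Lipschitz on $[0,1/\sqrt2]$. By density and symmetry about $\pi/4$, every $\varphi\in[0,\pi/2]$ is therefore within $\sqrt{2/N}$ of an angle $\varphi'$ with $N\sin^2\varphi'\in\mathcal Q$. Lemma 8 gives
$$\max|F|\le\max_{q\in\mathcal Q}|P(q)|+\tfrac{\sqrt2}3\max|F|,$$
and so $|P(0)|\le2\max_{\mathcal Q}|P|$.

By the Hahn–Banach theorem, there are numbers $c_q$ with $\sum_q|c_q|\le2$ and $P(0)=\sum_qc_qP(q)$ for all such $P$. Take $\omega_q$ proportional to $|c_q|$. If $P(0)=1$, then $\sum_q\omega_q|P(q)|\ge1/2$, and Jensen's inequality finishes the proof. ∎

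***Proof of the lower bound in Theorem 4.*** Every agent sees which rounds are active, so we may condition on their sequence. Choose $r\in[d]$ and a set $A$ of $N=N(r)$ agents, with pairwise distances at least $r$, such that $\rho(G)=r\sqrt N$.

Take $\omega$ from Lemma 7 with $\mathcal Q=[N-1]$. For each $q$ with $\omega_q>0$ and each $S\subset A$ of size $q$, create a sensor with reader set $S$ and weight $\omega_q/\binom Nq$. We use the i.i.d. model. Write $\chi_j=1\{j\in S\}$.

*Claim.* For $u\le t$, the coefficient $a_{i,t}(S,u)$, as a function of $S$, is a linear combination of monomials $\prod_{j\in M}\chi_j$ with $\emptyset\ne M\subseteq A$. Each such $M$ is visited by a walk that ends at $i$ and whose length is at most the number of active rounds in $(u,t]$.

We use induction on $t$. Agent $i$ knows its own sensors and the forms it has heard. By (F1), there is a linear combination $b$ of those forms such that
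$$a_{i,t}(S,u)=\begin{cases}\chi_i+(1-\chi_i)\,b(S,u),&i\in A,\\ b(S,u),&i\notin A.\end{cases}$$
A form heard from a neighbor $j$ in an active round $t'\le t$ is $a_{j,t'-1}$. Its coefficients at round $u$ vanish unless $t'>u$. In that case, extend its walks by the edge from $j$ to $i$. Multiplying by $\chi_i$ only adds the endpoint $i$ to $M$. This proves the claim.

*Case 1: $N\ge144$ and $\rho(G)\ge96$.* Let $T_0=\lfloor\rho(G)/(24p)\rfloor$ and $t>T_0$. By Markov's inequality, with probability at least $1/2$ there are at most $r\sqrt N/12$ active rounds in $(t-T_0,t]$.

A walk that visits $M$ has length at least $r(|M|-1)$. On this event, for each $u\in[t-T_0,t]$, all monomials therefore have degree at most $1+\sqrt N/12\le\sqrt N/6$.

Following [22], we average over the sets $S$ of size $q$. The average of a monomial is $\binom q{|M|}/\binom N{|M|}$, a polynomial in $q$ of degree $|M|$ that vanishes at $0$. So the average of $1-a_{i,t}(S,u)$ is a polynomial covered by Lemma 7. By Jensen's inequality,
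$$\sum_Sw_S\big(1-a_{i,t}(S,u)\big)^2\ge\tfrac14.\tag{9}$$
This holds for $T_0+1$ values of $u$. Hence the precision is at most $\lambda(t-T_1)$, where
$$T_1=\lfloor(T_0+1)/4\rfloor\ge\rho(G)/(192p).$$

*Case 2: otherwise.* Here $\rho(G)\le96d$. Use instead a single sensor with a single reader, and let $i$ be at distance $d$ from that reader. The claim holds for this model too, with $A$ consisting of the reader.

Let $T_0=\lfloor d/(2p)\rfloor$ and $t>T_0$. With probability at least $1/2$, fewer than $d$ rounds in $(t-T_0,t]$ are active. Then $a_{i,t}$ vanishes on the last $T_0+1$ signals. The precision is at most $\lambda(t-T_1)$ with $T_1=T_0+1\ge\rho(G)/(192p)$.

In both cases the precision bound holds with probability at least $1/2$ for each $t>T_0$, and the conditional regret is always nonnegative. The computation in (F2) gives $\mathbf{Cost}_{i,\infty}\ge\frac12T_1g(\lambda T_0)$. Since $(\log2)/384>1/600$, a sufficiently small $\lambda$ completes the proof. ∎

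***Proof of Theorem 3.*** We turn each shared sensor into an agent with a private signal. To keep the number of agents polynomial, we replace the family of all subsets by block designs.

*Step 1: designs.* Let $N=4^\kappa$ be large. For each $0\le k<\kappa$, put $q$ and $N-q$ into $\mathcal Q$ whenever $q\le N/2$ is a multiple of $2^k$ in $[4^k,4^{k+1})$. Each $k$ contributes at most $6\cdot2^k$ numbers, all divisible by $2^k$.

The set $\mathcal Q$ is dense. For $y<1$ take $q=1$, and for $y\in[4^k,4^{k+1})$ take $q=2^k\lfloor y/2^k\rfloor$. Take $\omega$ from Lemma 7, and discard the values $q$ with $\omega_q=0$.

Identify $[N]$ with the field of order $N$. For a value $q$ contributed by $k$, choose a set of size $q$ that is a union of cosets of an additive subgroup of order $2^k$. Let $\mathcal B_q$ be its orbit under the invertible affine maps of the field. Its stabilizer contains $2^k$ translations, so $|\mathcal B_q|\le N^2/2^k$. The total number $n_0$ of blocks is thus at most $6\kappa N^2$.

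The affine group is doubly transitive. Hence, for $S$ uniform in $\mathcal B_q$ and $j\ne j'$,
$$\mathbb P(j\in S)=\frac qN,\qquad \mathbb P(j'\in S\mid j\notin S)=\frac q{N-1}.\tag{10}$$

*Step 2: the network.* For each block $S\in\mathcal B_q$, create a *source* agent with a private sensor of weight $\omega_q/|\mathcal B_q|$. For each label $j\in[N]$, create $n_1=\lceil n_0/N\rceil$ *relay* agents without sensors. The relays form a clique, and source $S$ is adjacent exactly to the relays whose labels lie in $S$.

The diameter is at most $3$, and $N\le n\le2n_0+N\le13\kappa N^2$. Since $\kappa\le\log n$,
$$\sqrt N\ge\left(\frac n{13\log n}\right)^{1/4}.\tag{11}$$

Let source $S$ put weight $1/2$ on itself and $1/(2|S|n_1)$ on each neighbor, and use the same weights in the reverse direction. By (10), each relay then puts total weight $n_0/(2Nn_1)\le1/2$ on sources. It spreads the rest uniformly over all relays, including itself.

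This defines a symmetric doubly stochastic matrix $W$. Every row of $W^2$ dominates one quarter of the uniform distribution on the relays. So $W^2$ contracts zero-sum vectors in $\ell_1$ by a factor $3/4$, and $\sigma_2(W)\le\sqrt3/2<7/8$.

*Step 3: what a relay knows.* Let $V_t$ be the span of the forms of all relays up to round $t$. By (F1), the form of source $S$ in round $t$ is an element of $V_{t-1}$ plus a combination of its own signals. Its new signal, if there is one, has coefficient $1$ in this combination.

A relay adjacent to $S$ knows $V_{t-1}$ when it hears this form, so it can recover the signals of $S$ one after another. Therefore, in round $t$, a relay with label $j$ knows exactly $V_{t-1}$ and the coordinates $(S,u)$ with $j\in S$ and $u<t$. All relays with label $j$ thus have the same form, which we call $a_{j,t}$. It vanishes for $u\ge t$.

*Step 4: polynomial structure.* We claim that for $u<t$,
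$$1-a_{j,t}(S,u)=(1-\chi_j)\,P_{t,u}(|S|),\tag{12}$$
where $P_{t,u}$ is a polynomial that does not depend on $j$, with $P_{t,u}(0)=1$ and $\deg P_{t,u}\le t-1-u$.

There is nothing to prove for $t=1$. Assume (12) for all earlier rounds. By (F1), $a_{j,t}(S,u)=1$ when $j\in S$ and $u<t$. Let $V'$ be the restriction of $V_{t-1}$ to the coordinates with $j\notin S$ and $u<t$. On these coordinates, $a_{j,t}$ is the point of $V'$ closest to $\mathbf 1$.

Let $\Pi$ average over $\{S\in\mathcal B_q:j\notin S\}$, separately for each $q$ and $u$. Weights are constant on each $\mathcal B_q$, so $\Pi$ is an orthogonal projection, and it fixes $\mathbf 1$. For $u<t'<t$, the induction hypothesis and (10) give
$$\Pi a_{j',t'}=\begin{cases}1-P_{t',u}(q),&j'=j,\\[2pt] 1-\big(1-\frac q{N-1}\big)P_{t',u}(q),&j'\ne j,\end{cases}\tag{13}$$
and the value is zero for $u\ge t'$.

The first function in (13) is the restriction of $a_{j,t'}$. The second is the restriction of $\frac1{N-1}\sum_{j''\ne j}a_{j'',t'}$. Hence $\Pi V'\subseteq V'$. Applying $\Pi$ cannot increase the distance to $\mathbf 1$, so the unique closest point of $V'$ lies in $\Pi V'$.

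That point is therefore a linear combination of the functions (13). For each $u$, these are polynomials in $q$ that vanish at $0$ and have degree at most $t-1-u$. The coefficients solve a least-squares problem with weights $\omega_q(1-q/N)$. This problem is the same for every $j$, so we may use the same solution for all labels. This proves (12).

*Step 5: regret.* By (10) and (12), the average of $1-a_{j,t}(S,u)$ over $\mathcal B_q$ is $(1-q/N)P_{t,u}(q)$ for $u<t$, and it is $1$ for $u=t$. In both cases it is a polynomial of degree at most $t-u$ with value $1$ at $0$.

Put $T_0=\lfloor\sqrt N/6\rfloor$. By Lemma 7 and Jensen's inequality, (9) holds for every relay whenever $0\le t-u\le T_0$. The precision of a source in round $t$ is at most that of an adjacent relay in round $t+1$, because the relay hears its belief.

In the i.i.d. model, (F2) therefore applies to every agent with $T_1=\lfloor(T_0+1)/4\rfloor-1$. Taking $\lambda$ small and using (11) proves (a).

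In the one-shot model, take $\lambda=1$. For $1\le t\le T_0$, every agent has precision at most $3/4$, so
$$R_{i,t}\ge g(3/4)-g(1)>0.$$
With (11), this proves the first statement in (b).

Under rule (3), the log-odds of agent $i$ are $\sum_Sn[W^{t-1}]_{iS}\,z_{S,1}$. Each coefficient differs from $1$ by at most $\varepsilon=n(7/8)^{t-1}$. The mean squared difference from the centralized log-odds is then at most $\frac54\varepsilon^2$. The KL divergence between two binary beliefs is at most one eighth of the squared difference of their log-odds. This proves the second statement in (b). ∎

### C. Auxiliary facts

*Bounded log-likelihoods satisfy A1.* Suppose $|\log\ell_{\nu,t}|\le B$, so that $|z|\le2B$. Let $\bar{\mathbb E}$ denote expectation under the equal mixture of the two signal laws. Their densities relative to this mixture are $1\pm\tanh(z/2)$. Since $\cosh(z/2)\ge1+z^2/8$,
$$h\ge\bar{\mathbb E}\big[1-\operatorname{sech}(z/2)\big]\ge\frac{\bar{\mathbb E}z^2}{8+4B^2}.$$
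Under either state, $\operatorname{Var}(z)\le2\bar{\mathbb E}z^2$. The two means of $z$ have opposite signs and differ by $\bar{\mathbb E}[2z\tanh(z/2)]\le\bar{\mathbb E}z^2$. So $\beta=16+8B^2$ suffices.

*Proof of (1).* The sum defining $\tau(G)$ has at most $1+\log_2d$ terms, which gives the first inequality.

For $r\le d$, a largest set with pairwise distances at least $r$ has at least two points. From each point, take the first $\lceil r/2\rceil$ vertices of a shortest path to another point. These vertex sets are disjoint, so $N(r)\le2n/r$. Summing the geometric series gives
$$\tau(G)\le\frac{\sqrt{2nd}}{1-2^{-1/2}}\le5\sqrt{nd}.$$

**Lemma 8 (Bernstein's inequality [26]).** *If $F$ is a real trigonometric polynomial of degree at most $k$, then $\max|F'|\le k\max|F|$.*
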